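\documentclass[11pt,leqno]{article}
\usepackage{amsfonts}
\usepackage{latexsym}
\usepackage{amsmath}

\newcommand{\qed}{\ \rule{0.09in}{0.09in}}
\newcommand{\eps}{{\epsilon}_{M}}
\newcommand{\err}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ini}{in}

\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{{\Large On the optimal cost of stable polynomial evaluation\\
at complex points}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goertzel's algorithm evaluates a real polynomial of degree $N$ at a
complex point with about $2N$ real multiplications and $2N$ additions.
For complex coefficients both Goertzel's and Horner's algorithms need
twice as many. We show that half of the multiplications can be removed
without a first-order increase in additions. The total cost falls from
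$4N$ to $3N+o(N)$ and from $8N$ to $6N+o(N)$, and we prove matching
lower bounds for multiplications and for additions. The same $N+o(N)$
or $2N+o(N)$ multiplications suffice for any fixed number of points,
for instance for several Fourier coefficients. The new algorithm is
componentwise backward stable with a constant of order $\log N$. It
uses $o(N)$ divisions, and the appendix shows that they are essential:
a stable algorithm without divisions needs $2KN$ multiplications for
$K$ points, and $3KN$ if the coefficients are complex.
\end{abstract}

\noindent {\small {\it AMS subject classification:} 65G50, 65Y20,
65T50, 68Q17.}

\section{Introduction}

The purpose of this paper is to find how many real arithmetic
operations are needed to evaluate a polynomial
\begin{equation}\label{w}
w(z)=\sum_{n=0}^{N}a_nz^n
\end{equation}
at a complex point, and whether this cost is compatible with numerical
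stability. We also treat several points $z_1,\dots,z_K$, as in the
computation of selected entries of the Discrete Fourier Transform
(DFT). We put $d=1$ if the coefficients are real and $d=2$ if they are
complex.

Horner's rule is optimal when every operation in $\mathbb C$ has unit
cost (Cf. \cite{pan}). A computer works with real numbers, however, and
in real arithmetic Goertzel's algorithm \cite{goertzel} is cheaper for
$d=1$. At a general complex point it takes about $2dN$ multiplications
and $2dN$ additions (Cf. \cite{knuth}, section 4.6.4). To our
knowledge, no exact method with a leading term below $4dN$ has been
published.

Goertzel's algorithm loses accuracy for large $N$ \cite{gentleman}.
Following Smoktunowicz and Wr\'obel \cite{sw}, we call an algorithm
componentwise backward stable if the computed value has the form
\begin{equation}\label{stab}
\tilde w(z)=\sum_{n=0}^{N}[a_n(1+\Delta_n)]\,[z(1+\beta)]^n,\qquad
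|\Delta_n|\le A_N\eps,\quad |\beta|\le Z_N\eps .
\end{equation}
Here $\Delta_n,\beta\in\mathbb C$, $\eps$ is the machine precision,
and terms $\mathcal O(\eps^2)$ are omitted from the bounds. It is
proved in \cite{sw} that Goertzel's algorithm satisfies (\ref{stab})
with $A_N$ of order $N^2$. The same paper gives a divide-and-conquer
algorithm, PEMA, which attains $A_N=\mathcal O(\log N)$ and
$Z_N=\mathcal O(1)$ at about the cost of Horner's rule.

We introduce the algorithm RCSA (Row and Column Summation Algorithm).
For fixed $K$ it computes all the values $w(z_1),\dots,w(z_K)$ with
\[
dN+o(N)\ \text{ multiplications and divisions},\qquad
2dKN+o(N)\ \text{ additions}
\]
(Theorem 1). These counts include all preparatory work. Every value
satisfies (\ref{stab}) with $A_N=\mathcal O(\log N)$ and
$Z_N=\mathcal O(1)$ (Theorem 2). The leading term for multiplications
is optimal for every $K$, and that for additions is optimal for $K=1$
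(Theorem 3). Thus evaluating (\ref{w}) at one complex point costs
$(3+o(1))dN$ real operations, and the accuracy of PEMA is available at
this cost. Finally, a stable algorithm that never divides needs
$(d+1)KN$ multiplications (Theorem 4). This bound is attained by the
classical schemes.

Several earlier results are close to ours. Shaw and Traub \cite{st}
scale the coefficients once and then obtain a polynomial and its
derivatives at one point by additions. RCSA carries this idea over to
distinct points. Borodin and Munro \cite{bm} cut a polynomial into
blocks and so turn multipoint evaluation into a matrix product. If
Winograd's identity \cite{win68} is applied to this product, about
$3dN/2$ multiplications suffice for one point. Rectangular matrix
multiplication in the manner of Brockett and Dobkin \cite{bd} even
gives $dN+o(N)$ for fixed $K$. So the number of multiplications, taken
alone, follows from known methods. These methods pay with extra
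additions, and by Theorem 4 the second one cannot satisfy
(\ref{stab}). Theorem 4 is in the spirit of Miller's lower bound for
stable matrix multiplication \cite{miller}.

For large $K$, fast remaindering \cite{bmo} and pruned FFT algorithms
\cite{sb} use fewer operations in total than RCSA. At roots of unity,
multiplications can also be saved by cyclotomic reduction
\cite{silva}. Free preprocessing of the coefficients (Cf.
\cite{ak}, \cite{pan}) is a different problem and is not allowed here.

\section{Classical schemes in real arithmetic}

We write $z=x+iy$. Subtractions are counted as additions. Changes of
sign and multiplications by $\pm i$ are free. An ordinary complex
product takes four real multiplications and two additions.

\bigskip
\noindent {\large\bf Algorithm 1 (Horner's rule)}
\begin{flushleft}
$w:=a_N$\\
for $n=N-1,\dots,0$: \quad $w:=a_n+zw$
\end{flushleft}

For $d=2$ this takes $4N$ multiplications and $4N$ additions. The
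formula
\begin{equation}\label{three}
(u+iv)z=[x(u+v)-(x+y)v]+i\,[x(u+v)+(y-x)u]
\end{equation}
changes these numbers to $3N$ and $5N+2$, so the total does not
decrease. Each product in (\ref{three}) is at most
$\sqrt2\,|u+iv|\,|z|$ in modulus. Hence (\ref{three}) has relative
error $\mathcal O(\eps)$, and both versions of the rule satisfy
(\ref{stab}) with $A_N=\mathcal O(N)$.

\bigskip
\noindent {\large\bf Algorithm 2 (Goertzel's algorithm)}
\begin{flushleft}
$b_{N+1}:=0$, \quad $b_N:=a_N$\\
for $n=N-1,\dots,1$: \quad $b_n:=a_n+2x\,b_{n+1}-|z|^2b_{n+2}$\\
$w:=(a_0+xb_1-|z|^2b_2)+iyb_1$
\end{flushleft}

Once $2x$ and $|z|^2$ are known, this takes $2dN$ multiplications. The
number of additions is $2N-1$ for $d=1$ and $4N$ for $d=2$. If
$|z|=1$, only about $dN$ multiplications remain. For $K$ points all
these numbers are multiplied by $K$.

The binary version of PEMA \cite{sw} forms the numbers
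$a_{2n}+za_{2n+1}$, takes them as the coefficients of a polynomial in
$z^2$, and repeats. We use it in the last step of our algorithm.

\section{A row and column summation algorithm (RCSA)}

The idea is easiest to see for two nonzero real points $\xi,\eta$ and
$N+1=m^2$. Arrange the coefficients in a square array and scale them:
$T_{jk}=a_{j+mk}\,\xi^j\eta^{mk}$ for $0\le j,k<m$. Then
\[
w(\xi)=\sum_k(\xi/\eta)^{mk}\sum_jT_{jk},\qquad
w(\eta)=\sum_j(\eta/\xi)^{j}\sum_kT_{jk}.
\]
One scaling serves both points. One of them needs only the column
sums, and the other only the row sums. For a longer polynomial the
same table of scale factors serves every block of $m^2$ coefficients,
so its cost is negligible.

A complex point behaves like the pair $z,\bar z$. The following
identity provides scale factors that are real.

\begin{lemma}
Let $f,g\in\mathbb C$ and $\sigma\in\{1,i\}$ satisfy
$\re(\bar\sigma f\bar g)\ne0$. Put
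\begin{equation}\label{pql}
p=\frac{f^2}{2|f|^2},\qquad q=\frac{g^2}{2|g|^2},\qquad
\lambda=\frac{|f|^2|g|^2}{\re(\bar\sigma f\bar g)}.
\end{equation}
Then $\lambda$ is real and nonzero, $|p|=|q|=\frac12$, and
\begin{equation}\label{id}
fg=\lambda\,(\bar\sigma p+\sigma q).
\end{equation}
\end{lemma}

\noindent{\it Proof.} Since $p=f/(2\bar f)$ and $q=g/(2\bar g)$,
\[
\bar\sigma p+\sigma q
=\frac{\bar\sigma f\bar g+\sigma\bar fg}{2\bar f\bar g}
=\frac{\re(\bar\sigma f\bar g)}{\bar f\bar g}
=\frac{fg}{\lambda}.\qed
\]

Notice that $p$ depends only on $f$, and $q$ only on $g$. For
$f,g\ne0$ we take
\begin{equation}\label{pivot}
\sigma=1\ \text{ if }\ |\re(f\bar g)|\ge|\im(f\bar g)|,\qquad
\sigma=i\ \text{ otherwise}.
\end{equation}
Then $|\lambda|\le\sqrt2\,|fg|$, so there is no harmful cancellation
in (\ref{id}). A similar choice between a cosine and a sine is used in
scaled FFT butterflies (Cf. \cite{bergach}).

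For $K$ points we give each point its own digit of the index $n$. Let
\[
m=2^\mu\ge2,\qquad s=m^2,\qquad s^K\le N+1,\qquad
L=\lceil\log_2(N+1)\rceil .
\]
Let $P$ be the least multiple of $s^K$ that exceeds $N$, and put
$a_n=0$ for $N<n<P$. Then $P\le N+s^K$ and $P\le2^L$. We denote by
$n^{(r)}$ the digit that multiplies $s^{r-1}$ in the base $s$
expansion of $n$. It occupies the binary positions
$B_r=\{2\mu(r-1),\dots,2\mu r-1\}$. Finally, let
\[
H_r=\{h:\ 0\le h<P,\ h^{(r)}=0\}.
\]

\medskip
\noindent {\large\bf Algorithm 3 (RCSA)}
\medskip

The points $z_1,\dots,z_K$ are assumed to be nonzero, since
$w(0)=a_0$. Steps 1 and 2 do not involve the coefficients.

\begin{enumerate}
\item For $r=1,\dots,K$:
\begin{enumerate}
\item Put $z_{r,0}=z_r$ and $z_{r,t}=z_{r,t-1}^2$ for $t=1,\dots,L-1$.
\item For $0\le j,k<m$ compute $f_j=z_r^{js^{r-1}}$ and
$g_k=z_r^{kms^{r-1}}$ as products of distinct numbers $z_{r,t}$. Each
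takes at most one new complex multiplication.
\item Apply (\ref{pivot}) and (\ref{pql}) to every pair $f_j,g_k$.
Call the results $\sigma_{rjk}$, $p_{rj}$, $q_{rk}$ and
$\lambda_r(j+mk)$. The value $\lambda_r(0)=1$ is assigned directly.
\end{enumerate}
\item Compute $\Lambda_n=\lambda_1(n^{(1)})\cdots\lambda_K(n^{(K)})$
for $0\le n<s^K$. For larger $n$, let $\Lambda_n$ mean
$\Lambda_{n\bmod s^K}$.
\item Compute $T_n=\Lambda_na_n$ for $0\le n<P$.
\item For $r=1,\dots,K$ and $h\in H_r$, write
$n(j,k)=h+(j+mk)s^{r-1}$ and compute, using pairwise summation,
\[
R_j=\sum_{k=0}^{m-1}\bar\sigma_{rjk}T_{n(j,k)},\qquad
C_k=\sum_{j=0}^{m-1}\sigma_{rjk}T_{n(j,k)},
\]
\[
b_{r,h}=\Bigl(\,\sum_{j=0}^{m-1}p_{rj}R_j
+\sum_{k=0}^{m-1}q_{rk}C_k\Bigr)\Big/\Lambda_h .
\]
\item For $r=1,\dots,K$ compute $\sum_{h\in H_r}b_{r,h}z_r^h$ as in
binary PEMA. That is, let $t$ run through
$\{0,\dots,L-1\}\setminus B_r$. For every remaining $h\in H_r$ with
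digit $1$ in binary position $t$, add $z_{r,t}b_{r,h}$ to
$b_{r,h-2^t}$ and discard $h$. Return $w(z_r):=b_{r,0}$.
\end{enumerate}

To verify the algorithm, note that
$\Lambda_{n(j,k)}=\Lambda_h\lambda_r(j+mk)$, because $\lambda_r(0)=1$.
By (\ref{id}), step 4 gives
\[
b_{r,h}=\sum_{j,k}a_{n(j,k)}\,\lambda_r(j+mk)\,
(\bar\sigma_{rjk}p_{rj}+\sigma_{rjk}q_{rk})
=\sum_{j,k}a_{n(j,k)}\,z_r^{\,n(j,k)-h}.
\]
For fixed $r$, every $n<P$ comes from exactly one triple $h,j,k$.
Hence step 5 returns $w(z_r)$.

\subsection{Total cost of RCSA}

Let $M$ be the number of real multiplications and divisions, and $S$
the number of real additions.

In step 1 a squaring contributes at most $4$ to $M$ and $2$ to $S$.
Each of the $2m$ numbers $f_j,g_k$, with its squared modulus and its
$p$ or $q$, contributes at most $13$ and $5$. Each pair $j,k$
contributes $6$ and $2$, and one comparison. Step 2, performed one
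factor at a time, takes $s^2+\dots+s^K\le2(s^K-s)$ multiplications.
Step 3 takes $dP$.

Step 4 treats $KP/s$ arrays. Each of the $2m$ sums $R_j,C_k$ takes at
most $d(m-1)$ real additions. For $d=1$ this holds because every term
is real or purely imaginary, so it enters only one component of the
sum. Forming $b_{r,h}$ contributes $8m+2$ to $M$ and $8m-2$ to $S$.
Step 5 contributes at most $4$ and $4$ per array. Altogether
\begin{align}
M&\le dP+\frac{KP}{s}(8m+6)+2(s^K-s)+K(6s+26m+4L),\label{M}\\
S&\le 2dKP+\frac{KP}{s}\bigl((8-2d)m+2\bigr)+K(2s+10m+2L).\label{S}
\end{align}

\begin{theor}
Let $N+1\ge2^{2K+1}$, and let $m$ be the largest power of two with
$m^{2K+1}\le N+1$. Put $E=KN^{1-1/(2K+1)}$. Then RCSA computes
$w(z_1),\dots,w(z_K)$ with
\[
M\le dN+\mathcal O(E),\qquad S\le2dKN+\mathcal O(E)
\]
and $\mathcal O(E)$ comparisons. The implied constants are absolute.
\end{theor}

\noindent{\it Proof.} We have $m>\frac12(N+1)^{1/(2K+1)}$, so
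$KN/m=\mathcal O(E)$. Moreover, $m\le s\le s^K\le(N+1)/m$,
$P\le N+s^K$ and $L=\mathcal O(N^{2/3})$. It remains to substitute
these bounds into (\ref{M}) and (\ref{S}).\qed

\medskip
\noindent{\bf Remark.} For one point $E=N^{2/3}$. We have $E=o(N)$ not
only for fixed $K$, but whenever $K\le\log N/(3\log\log N)$. So this
many entries of the DFT of a real vector, of any length, take $N+o(N)$
multiplications in all. Goertzel's algorithm takes about $KN$.

\subsection{Error analysis of RCSA}

We use the standard model. Every real operation has relative error at
most $\eps$, the data are represented exactly, and there is no
overflow or underflow. Computed values carry a tilde.

We adapt Stewart's error counters (Cf. \cite{higham}, chapter 3). The
symbol $\err{k}$ stands for a factor $1+\theta$ with
$\theta\in\mathbb C$ and $|\theta|\le k\eps+\mathcal O(\eps^2)$,
possibly different at each occurrence. The second-order terms depend
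only on $N$. Thus $\err{k}\err{l}=\err{k+l}$ and $1/\err{k}=\err{k}$.
A complex addition produces a factor $\err{1}$, and so does
multiplication or division by a real number. An ordinary complex
product produces $\err{c}$, where $c=1+\sqrt2$ (Cf. \cite{sw}, section
3.2).

The next lemma restates the main observation of \cite{sw}: the errors
of repeated powering can be moved into the argument.

\begin{lemma}
For each $r$ there is a number $\hat z_r=z_r\err{c}$ such that
$\tilde z_{r,t}=\hat z_r^{\,2^t}\err{c}$ for $t=0,\dots,L-1$.
\end{lemma}

\noindent{\it Proof.} Write
$\tilde z_{r,t}=\tilde z_{r,t-1}^{\,2}(1+\delta_t)$ with
$1+\delta_t=\err{c}$. Using principal values, put
$\hat z_r=z_r\prod_{l=1}^{L-1}(1+\delta_l)^{2^{-l}}$. Then
\[
\tilde z_{r,t}=z_r^{2^t}\prod_{l\le t}(1+\delta_l)^{2^{t-l}}
=\hat z_r^{\,2^t}\prod_{l>t}(1+\delta_l)^{-2^{t-l}}.
\]
Both claims follow from $\sum_{l>t}2^{t-l}<1$.\qed

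\begin{lemma}
Let $f,g\ne0$ be given, and let $\sigma$ be chosen by
{\rm(\ref{pivot})} from the computed product $f\bar g$. Then the exact
quantities {\rm(\ref{pql})} for this $\sigma$ are defined, and
\[
|\lambda|\le\bigl(\sqrt2+\mathcal O(\eps)\bigr)|fg|,\qquad
\tilde\lambda=\lambda\err{10},\qquad
\tilde p=p\err{7},\qquad \tilde q=q\err{7}.
\]
\end{lemma}

\noindent{\it Proof.} The computed product equals $f\bar g\err{c}$.
Its selected component has modulus at least
$(1/\sqrt2-\mathcal O(\eps))|fg|$, and differs from
$\re(\bar\sigma f\bar g)$ by at most
$(c\eps+\mathcal O(\eps^2))|fg|$. This gives the bound on $|\lambda|$,
and shows that the denominator of $\lambda$ is computed with a factor
$\err{\sqrt2c}$. Each squared modulus is computed with a factor
$\err{2}$. After one product and one quotient we get
$\tilde\lambda=\lambda\err{\sqrt2c+6}$. Similarly,
$\tilde p=p\err{c+4}$ and $\tilde q=q\err{c+4}$.\qed

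\begin{theor}
For $r=1,\dots,K$ the value computed by RCSA satisfies
\[
\tilde w(z_r)=\sum_{n=0}^N[a_n(1+\Delta_{r,n})]\,[z_r(1+\beta_r)]^n,
\]
where
\[
|\Delta_{r,n}|\le(8L+26)\,\eps+\mathcal O(\eps^2),\qquad
|\beta_r|\le c\,\eps+\mathcal O(\eps^2).
\]
\end{theor}

\noindent{\it Proof.} Fix $r$ and $h\in H_r$. For given $j,k$ let
$n=n(j,k)$, let $\sigma$ be the computed choice, and let $p,q,\lambda$
be the exact quantities (\ref{pql}) for the computed numbers
$\tilde f_j,\tilde g_k$. Each of these two numbers is a product of at
most $\mu$ factors $\tilde z_{r,t}$. By Lemma 2,
\begin{equation}\label{e1}
\tilde f_j\tilde g_k=\hat z_r^{\,n-h}\err{4c\mu}.
\end{equation}

The products $\tilde\Lambda_n$ and $\tilde\Lambda_h$ involve $K-1$
roundings each, and they contain the same computed factors for all
points other than $z_r$. These factors cancel in the quotient,
whatever their size. Therefore
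\begin{equation}\label{e2}
\tilde T_n/\tilde\Lambda_h=a_n\tilde\lambda\err{2K-1}
=a_n\lambda\err{2K+9}.
\end{equation}

The number $\tilde T_n$ reaches the numerator of $b_{r,h}$ through
$R_j$ and through $C_k$. On each way it meets at most $\mu$ additions,
one complex multiplication and $\mu+1$ further additions. By Lemma 3,
its coefficient in the computed numerator is
\begin{equation}\label{e3}
\bar\sigma p\,\err{2\mu+11}+\sigma q\,\err{2\mu+11}
=\frac{\tilde f_j\tilde g_k}{\lambda}\,\err{\sqrt2\,(2\mu+11)}.
\end{equation}
The equality follows from (\ref{id}), since $|p|+|q|=1$ and
$|\tilde f_j\tilde g_k/\lambda|\ge1/\sqrt2-\mathcal O(\eps)$. We
combine (\ref{e1})--(\ref{e3}) with the rounding of the division and
obtain
\[
\tilde b_{r,h}=\sum_{j,k}a_n\,\hat z_r^{\,n-h}\,
\err{(2c+\sqrt2)\,2\mu+2K+26}.
\]

Step 5 has $L-2\mu$ stages. At each of them a term meets at most one
multiplication by $\tilde z_{r,t}$ and one addition. By Lemma 2,
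\[
\tilde w(z_r)=\sum_{h\in H_r}\tilde b_{r,h}\,\hat z_r^{\,h}\,
\err{(2c+1)(L-2\mu)}.
\]
Hence $\tilde w(z_r)=\sum_na_n\hat z_r^{\,n}\err{(2c+\sqrt2)L+2K+26}$.
The theorem follows, because $2c+\sqrt2<7$ and $2K\le L$.\qed

\medskip
Table 1 compares the algorithms. The stability constants in its first
three rows come from \cite{sw}.

\begin{center}
{\footnotesize Table 1: Leading terms of the cost and stability
constants\\ for $K$ general points and complex coefficients.}

\smallskip
\begin{tabular}{|c|c|c|c|c|}
\hline Algorithm & $M$ & $S$ & $A_N$ & $Z_N$\\
\hline Horner & $4KN$ & $4KN$ & $(c+1)N$ & $0$\\
\hline Goertzel & $4KN$ & $4KN$ & $10N^2$ & $0$\\
\hline binary PEMA & $4KN$ & $4KN$ & $(4c+2)\log_2N$ & $c$\\
\hline RCSA & $2N$ & $4KN$ & $8L+26$ & $c$\\
\hline
\end{tabular}
\end{center}

\section{Lower bounds for the cost}

In this section the point $z$ is fixed and stability is not required.
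A {\it program} starts from real inputs $\alpha_1,\dots,\alpha_\nu$
and arbitrary real constants. Each of its finitely many steps applies
one of $+,-,\times,/$ to two earlier values. We require that it work
for all real inputs, so no divisor vanishes anywhere on
$\mathbb R^\nu$. Intermediate values need not be linear in the inputs.

For (\ref{w}) the inputs are the $\nu=d(N+1)$ real components of the
coefficients, and the outputs are $\re w(z)$ and $\im w(z)$. The
program and its constants may depend on $z$ in any way. So all
computations and tests that involve only $z$ are free. For fixed $z$,
Algorithms 1--3 are programs in this sense.

We begin with additions. For programs in which every value is linear,
the next lemma follows from the transposition principle (Cf.
\cite{kkb}). Related additive bounds are due to Kirkpatrick
\cite{kirk}.

\begin{lemma}
Let $\nu\ge2$ and $F(\alpha)=v_0+\sum_{k=1}^\nu\alpha_kv_k$, where
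$v_0,\dots,v_\nu\in\mathbb R^2$ and $v_1,\dots,v_\nu$ are pairwise
linearly independent. Then every program for $F$ has at least
$2\nu-4$ additions.
\end{lemma}

\noindent{\it Proof.} Suppose not. Among all counterexamples, for all
$\nu$ and $F$, take one with the least number $S$ of additions. Then
$\nu\ge3$.

Before the first addition every value is a monomial $\gamma\alpha^e$
with nonnegative exponents, because a nonconstant monomial cannot be a
divisor. An affine monomial depends on at most one input, while $F$
depends on at least three. So there is a first addition, with a result
\[
\phi=\gamma\alpha^e+\gamma'\alpha^{e'}.
\]
This is not a monomial, since otherwise the addition could be removed.
Thus $\gamma\gamma'\ne0$ and $e\ne e'$. A common monomial factor can
be applied after the addition, so we may assume that $\alpha^e$ and
$\alpha^{e'}$ have no variable in common. Let $J\ne\emptyset$ be the
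set of indices of the variables in $\phi$.

Let $k\in J$. Setting $\alpha_k=0$ gives a program for a map of the
same kind with $\nu-1$ inputs. One operand of the first addition
becomes zero, so this addition can be removed. If an operand of
another addition also vanished identically, we would get a
counterexample with $S-2$ additions. Hence no operand of a later
addition vanishes identically on the hyperplane $\alpha_k=0$. Neither
does a divisor. Nor does an output, because the remaining vectors span
$\mathbb R^2$.

Now mark the inputs $\alpha_k$, $k\in J$, and then every product or
quotient that has a marked operand. By induction, each marked value
vanishes on one of these hyperplanes. So a marked value is never an
output or an operand of a later addition. Delete the marked values and
regard $\phi$ as a new input. We obtain a sequence of steps with $S-1$
additions, computing a rational map $\Phi$ such that
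\[
F(\alpha)=\Phi\bigl(\phi(\alpha),(\alpha_k)_{k\notin J}\bigr).
\]
No divisor vanishes at any of these arguments, so the chain rule gives
\[
v_k=\frac{\partial\phi}{\partial\alpha_k}\,
\frac{\partial\Phi}{\partial\phi}\qquad
(k\in J,\ \alpha\in\mathbb R^\nu).
\]
The vectors $v_k$, $k\in J$, are therefore parallel, and $J$ has a
single element $k$. We may write $\phi=\gamma\alpha_k^l+\gamma'$.
Taking $\alpha=0$ and using $v_k\ne0$, we find $l=1$.

The substitution of $\phi$ for $\alpha_k$ is thus an affine bijection
of $\mathbb R^\nu$. It follows that the steps computing $\Phi$ work
for all real inputs, and that $\Phi$ is a map of the same kind as $F$,
with $v_k/\gamma$ in place of $v_k$. This is a counterexample with
$S-1$ additions, a contradiction.\qed

\medskip
For multiplications we apply the substitution method of Pan \cite{pan}
and Winograd \cite{win70}.

\begin{theor}
Let $N\ge1$, and let a program compute $w(z)$ with $S$ additions and
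$M$ multiplications and divisions.
\begin{enumerate}
\item[{\rm(a)}] If $z^{dn}\notin\mathbb R$ for $n=1,\dots,N$, then
$S\ge2N-2$ for real coefficients and $S\ge4N$ for complex
coefficients.
\item[{\rm(b)}] If $z$ is transcendental, then $M\ge dN$.
\end{enumerate}
\end{theor}

\noindent{\it Proof.} (a) Identify $\mathbb C$ with $\mathbb R^2$. The
vectors $v_k$ are $1,z,\dots,z^N$ and, for $d=2$, also
$i,iz,\dots,iz^N$. By assumption they are pairwise independent over
$\mathbb R$. Lemma 4 gives $S\ge2d(N+1)-4$.

(b) We go through the program and maintain an affine subspace
$U\subset\mathbb R^\nu$, initially the whole space, with two
properties. Its direction space $V$ is spanned by rational vectors.
Each value computed so far agrees on $U$ with an affine function whose
linear part has rational coefficients.

Additions preserve these properties. Consider a product or a quotient.
A divisor is constant on $U$, since a nonconstant affine function has
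a zero. If both operands are constant on $U$, so is the result.
Otherwise we replace $U$ by the zero set in $U$ of a nonconstant
operand. Then the result is zero on $U$, both properties are kept, and
$\dim V$ drops by one.

At the end $\dim V\ge\nu-M$. A rational vector of $V$ defines a
polynomial with coefficients in $\mathbb Q(i)$ whose value at $z$ lies
in $\mathbb Q(i)$. As $z$ is transcendental, this polynomial is
constant. Hence $\dim V\le d$, and $M\ge\nu-d=dN$.\qed

\medskip
Both assumptions hold for almost every $z$ in the plane, and for
almost every $z$ on the unit circle. At these points Theorems 1 and 3
show that the least number of real operations is $3N+o(N)$ for real
coefficients and $6N+o(N)$ for complex ones. On the unit circle
Goertzel's algorithm also attains these values. For a single point
there, the gain of RCSA is in accuracy.

\section{Operation counts}

Table 2 gives the bounds (\ref{M}) and (\ref{S}) for $K=1$, with $m$
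as in Theorem 1, divided by $N+1$. The entries are calculated from
these formulas. We report no timings or floating-point experiments.

\begin{center}
{\footnotesize Table 2: Real operations per coefficient at one general
point.}

\smallskip
\begin{tabular}{|c|c|c|c|c|c|}
\hline & & \multicolumn{2}{c|}{real $a_n$} &
\multicolumn{2}{c|}{complex $a_n$}\\
\cline{3-6} $N+1$ & $m$ & $M$ & $S$ & $M$ & $S$\\
\hline $2^{12}$ & $16$ & $2.01$ & $2.55$ & $3.01$ & $4.43$\\
\hline $2^{15}$ & $32$ & $1.47$ & $2.26$ & $2.47$ & $4.20$\\
\hline $2^{18}$ & $64$ & $1.23$ & $2.13$ & $2.23$ & $4.10$\\
\hline $2^{21}$ & $128$ & $1.11$ & $2.06$ & $2.11$ & $4.05$\\
\hline \multicolumn{2}{|c|}{Goertzel (limit)} & $2$ & $2$ & $4$ & $4$\\
\hline \multicolumn{2}{|c|}{lower bound (limit)} & $1$ & $2$ & $2$ & $4$\\
\hline
\end{tabular}
\end{center}

The total is below that of Goertzel's algorithm already at
$N+1=2^{12}$ for complex coefficients, and at $N+1=2^{15}$ for real
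ones. If a fused multiply-add counts as one operation, no such saving
is possible. Indeed, it contains only one addition, so by Theorem 3(a)
the $4N$ fused operations of Horner's rule are exactly optimal for
$d=2$. For $K\ge2$ we have not determined the least number of
additions.

\bigskip
\bigskip
\noindent{\large\bf Appendix. Stable algorithms without divisions}
\bigskip

\noindent We now show that no stable algorithm without divisions can
achieve the number of multiplications in Theorem 1. As in Miller's
work \cite{miller}, stability is used to restrict the form of the
intermediate products.

Fix $N$ and $K$. A {\it division-free algorithm} is a finite tree of
instructions. Its inputs are the real components of the coefficients
and of the points $z_r=x_r+iy_r$. It may use real constants, additions
and multiplications. It may also branch on the sign of any value
computed from the points and constants alone. RCSA fails to be of this
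kind only because it divides.

We call the algorithm {\it stable} if there are finite $A_N,Z_N$ such
that each output satisfies (\ref{stab}), to first order in $\eps$, for
all data and all rounding errors allowed by the standard model. Then
\begin{equation}\label{forward}
|\tilde w(z_r)-w(z_r)|\le C\eps\sum_{n=0}^N|a_n|\,|z_r|^n
+\mathcal O(\eps^2),\qquad C=A_N+NZ_N .
\end{equation}

First we select one path of the tree. Take positive numbers
$\omega_1,\dots,\omega_K$ that are linearly independent over
$\mathbb Q$, and give $x_r$ and $y_r$ the weight $\omega_r$. For a
polynomial $G\ne0$ in these variables, let $\ord G$ be the least
weight of its monomials, and let $\ini G$ be the sum of its terms of
that weight. Put $\ord0=\infty$. Under multiplication, orders add and
initial parts multiply. If $z_r=\tau^{\omega_r}\zeta_r$ for all $r$,
then
\[
G=\tau^{\ord G}\bigl((\ini G)(\zeta)+o(1)\bigr)\qquad(\tau\to0^+),
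\]
uniformly for bounded $\zeta$.

Choose an open ball $\Omega\subset\mathbb C^K$ on whose closure the
initial parts of all nonzero test polynomials have no zeros. For small
$\tau_0$ the algorithm follows one and the same path on the open set
\[
D=\{(\tau^{\omega_1}\zeta_1,\dots,\tau^{\omega_K}\zeta_K):\
\zeta\in\Omega,\ 0<\tau<\tau_0\}.
\]
The values on this path are real polynomials in the inputs. Its
outputs are correct on $D$, and hence identically. The expansion above
also shows that
\begin{equation}\label{ord}
|G|\le C|z_r|^n\ \text{ on }D\qquad\text{implies}\qquad
\ord G\ge n\omega_r .
\end{equation}

Let $u_lv_l$ be the $l$th multiplication on the path. Let
$\gamma_{lr}$ be the derivative of the $r$th complex output with
respect to the result of this multiplication. It is a polynomial in
the inputs with complex coefficients. We call $l$ {\it active} if
$u_l$ and $v_l$ are nonconstant, at least one of them depends on the
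coefficients, and $\gamma_{lr}\ne0$ for some $r$.

Let $l$ be active. Give this multiplication the relative error $\eps$
and perform all other operations exactly. The tests are not affected.
Letting $\eps\to0$ in (\ref{forward}), we get
\begin{equation}\label{gate}
|u_lv_l\gamma_{lr}|\le C\sum_{n=0}^N|a_n|\,|z_r|^n
\end{equation}
on $D$, for all coefficients and all $r$. A polynomial bounded by a
multiple of a norm is a linear form. So $u_lv_l\gamma_{lr}$ is
homogeneous of degree one in the components of the coefficients. The
factors of a nonzero homogeneous polynomial are homogeneous. After
exchanging the operands if necessary, we therefore have
\[
u_l=\sum_\alpha u_{l\alpha}\,\alpha ,
\]
where $\alpha$ runs through the real components of the coefficients,
and $u_{l\alpha}$, $v_l$ and all $\gamma_{lr}$ depend only on the
points. Put
\[
F_{lr}=\bigl(v_l-v_l(0)\bigr)\gamma_{lr}.
\]
Let $\alpha$ be a component of $a_n$. In (\ref{gate}) take $\alpha=1$
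and all other components zero. By (\ref{ord}),
$\ord(u_{l\alpha}v_l\gamma_{lr})\ge n\omega_r$. Since
$\ord(v_l-v_l(0))\ge\ord v_l$, it follows that
\begin{equation}\label{low}
u_{l\alpha}(0)\ne0\qquad\text{implies}\qquad
\ord F_{lr}\ge n\omega_r .
\end{equation}

Next we express the powers of $z_r$ by the polynomials $F_{lr}$. For a
value $u$ on the path, write $u'=\partial u/\partial\alpha$ and
$e(u)=u'-u'(0)$, where $0$ means that all inputs are zero. Then $e$ is
additive and vanishes on inputs and constants. For a product,
\[
e(u_lv_l)=v_l\,e(u_l)+u_l\,e(v_l)+\rho_l,
\]
where
\[
\rho_l=u_l'(0)\bigl(v_l-v_l(0)\bigr)+v_l'(0)\bigl(u_l-u_l(0)\bigr).
\]
These are the equations for the propagation of first-order
perturbations, with $\rho_l$ injected at the $l$th multiplication.
Consequently $e(w(z_r))=\sum_l\gamma_{lr}\rho_l$. If $l$ is not
active, then $\rho_l=0$ or $\gamma_{lr}=0$. If $l$ is active, then
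$\rho_l=u_{l\alpha}(0)(v_l-v_l(0))$. For $n\ge1$ we obtain
\begin{equation}\label{sum}
\frac{\partial w(z_r)}{\partial\alpha}
=\sum_{l\ \mathrm{active}}u_{l\alpha}(0)\,F_{lr}.
\end{equation}
The left side is $z_r^n$ if $\alpha=\re a_n$, and $iz_r^n$ if
$\alpha=\im a_n$.

For $1\le r\le K$ and $1\le n\le N$, let $I_{rn}$ be the set of active
$l$ with $\ord F_{lr}=n\omega_r$. Let $W_{rn}$ be the real linear span
of the polynomials $\ini F_{lr}$, $l\in I_{rn}$. Compare the terms of
weight $n\omega_r$ in (\ref{sum}) and use (\ref{low}). This shows that
$W_{rn}$ contains $z_r^n$ and, for $d=2$, also $iz_r^n$.

Let $l\in I_{rn}$. The weights are rationally independent, so a
monomial of weight $n\omega_r$ involves only $x_r$ and $y_r$. Hence
$\ini(v_l-v_l(0))$, which divides $\ini F_{lr}$, is a nonconstant real
polynomial in $x_r,y_r$ alone. This has two consequences.

First, $l$ determines $r$, and then $n$. So the $KN$ sets $I_{rn}$ are
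disjoint.

Second, $\ini F_{lr}$ is not a complex multiple of $(x_r+iy_r)^n$,
because that polynomial has no nonconstant real factor. The set
$I_{rn}$ is not empty, so $W_{rn}$ contains a polynomial outside
$\mathbb Cz_r^n$. Therefore $|I_{rn}|\ge\dim W_{rn}\ge d+1$.

We have proved the following result.

\begin{theor}
Every stable division-free algorithm for $w(z_1),\dots,w(z_K)$
performs, on some nonempty open set of points, at least $2KN$ real
multiplications if the coefficients are real, and at least $3KN$ if
they are complex. This remains true if multiplications by constants,
and products that involve only the points, are not counted.\qed
\end{theor}

With this way of counting both bounds are exact. The first is attained
by Goertzel's algorithm, which satisfies (\ref{stab}) with
$A_N=10(N+1)^2$ and $Z_N=0$ by Theorem 2 of \cite{sw}. The second is
attained by Horner's rule with formula (\ref{three}). Comparison with
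Theorems 1 and 2 shows that $o(N)$ divisions reduce the number of
multiplications needed for stable evaluation by a factor tending to
$2K$ for real coefficients, and to $3K/2$ for complex ones.

\end{document}
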